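\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\kl}{\mathrm{kl}}

\title{Optimal Oracle Inequalities and a Parameter-free Algorithm\\ for Contextual Continuum-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For contextual bandits with $d_x$-dimensional contexts and $d_y$-dimensional arms, Li, Chen and Hong obtained regret of order $T^{(d_x+\alpha)/(d_x+2\alpha)}$ when a fixed payoff function is smooth and strongly concave in the arm and $\alpha$-H\"older in the context. We strengthen this to an oracle inequality that assumes no relation between payoffs and contexts. If a $\beta$-H\"older policy loses $\gamma$ per epoch, the regret is at most $T\gamma+O(T\epsilon\max\{1,\gamma/\epsilon\}^{(1/2-2\beta/d_x)_+})$, where $\epsilon=(d_y^2/T)^{2\beta/(d_x+4\beta)}$, with an extra logarithm if $d_x=4\beta$. A lower bound matches it in $T$, $d_y$ and $\gamma$. In the original model, the exponent of $d_y$ falls to its optimal value $2\alpha/(d_x+2\alpha)$. For bounded payoffs we also give one algorithm that is told neither the smoothness, the curvature nor $\gamma$, and attains all these rates at once up to a factor polynomial in $d_y$ and $\log T$. It competes with every resolution of the context space simultaneously, even against an oblivious adversary.
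\end{abstract}

\section{Introduction}

In a bandit problem, a decision maker repeatedly picks an arm and sees only the payoff of that arm. In the contextual continuum-armed version, a context arrives before each choice, and both contexts and arms are vectors. Personalized pricing is the standard example: the context describes a customer, and the arm lists the prices offered.

\citet{li} showed that concavity in the arm removes the arm dimension from the exponent of $T$. Their main theorem states the regret bound
\begin{equation}\label{eq:old}
C\,d_y^{\frac{\alpha(d_x+6)}{2(d_x+2\alpha)}}\,T^{\frac{d_x+\alpha}{d_x+2\alpha}}.
\end{equation}
It needs a payoff function that is fixed over time and $\alpha$-H\"older in the context, with $\alpha$ known. A seller can rarely verify this. Demand drifts, and some customers behave unlike their neighbours. We ask what can be guaranteed when a regular policy is only approximately optimal, and when neither its regularity nor its quality is known.

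\textbf{Prior Work.}
For Lipschitz payoffs without concavity, the optimal regret is of order $T^{(d_x+d_y+1)/(d_x+d_y+2)}$ up to logarithms \citep{slivkins}. The work closest to ours, after \citep{li}, is that of \citet{akhavan}. They convert any context-free algorithm into a contextual one by binning. For sub-Gaussian noise they remove the assumptions of an interior maximizer and of strong concavity, allow adversarial contexts, and prove that the power of $T$ in \eqref{eq:old} is optimal. Their bounds carry logarithmic factors and again require a fixed H\"older payoff function with known exponent.

Without contexts, \citet{shamir} proves a lower bound of order $d_y\sqrt T$ for smooth, strongly concave payoffs. On the cube, \citet{hl} obtain $\tilde O(d_y^{3/2}\sqrt T)$, and \citet{ito} obtains $\tilde O(d_y\sqrt T)$ when the optimum is interior. General concave payoffs are treated in \citep{fokkema}.

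Regret against Lipschitz or H\"older policies is studied in \citep{hm,rs,cb,eg}. Improvements over plain binning there come from chaining and use full, one-sided or two-point feedback. We see one noisy value per epoch.

Adaptation is delicate for bandits. Corralling \citep{corral} combines algorithms but does not preserve all their rates. Optimal model selection \citep{fkl} is impossible for general policy classes \citep{mz}, and adaptation to smoothness can fail for finitely many arms under a margin condition \citep{gur}. Adaptation to a misspecified payoff model is studied in \citep{fgmz}.

\textbf{Main results and contributions.}
We allow any sequence of contexts and payoff functions that is fixed before play.

First, we find the minimax excess regret over a H\"older policy as a function of that policy's own loss $\gamma$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). For bounded condition number the bounds match up to constants, apart from a logarithm at $d_x=4\beta$. Below this dimension, misspecification costs nothing beyond $T\gamma$. Above it, the cost is an explicit power of $\gamma$.

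Second, in the model of \citet{li} we replace \eqref{eq:old} by $C d_y^{2\alpha/(d_x+2\alpha)}T^{(d_x+\alpha)/(d_x+2\alpha)}$ and prove that this is optimal. We need only a finite second moment, and the maximizer may lie on the boundary.

Third, we give one algorithm whose regret against policies with $N$ bins is $\tilde O(\sqrt{NT})$ for all $N=1,4,16,\dots$ simultaneously (Theorem~\ref{thm:adapt}). It therefore attains the minimax rate in $T$ and $\gamma$, up to logarithms, for every smoothness and every $\gamma$ at once. To our knowledge such adaptation was not available even in the model of \citep{li,akhavan}. This result needs bounded payoffs and loses a polynomial factor in $d_y$, but it does not need strong concavity.

\section{Problem Formulation}

Let $\X=[0,1]^{d_x}$ and $\Y=[0,1]^{d_y}$. Before play, nature draws contexts $X_1,\dots,X_T\in\X$, functions $f_1,\dots,f_T:\Y\to\mathbb R$, and a payoff distribution with mean $f_t(y)$ for each $t$ and $y$. Their joint law is arbitrary. In epoch $t$ the decision maker sees $X_t$, picks $y_t\in\Y$, and observes a fresh draw $Z_t$ from the payoff distribution of $y_t$. The horizon $T$ is known.

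\textbf{Regret.}
Write $f_t^*=\max_\Y f_t$. The regret, and the loss per epoch of a policy $\pi:\X\to\Y$, are
\[
R(T)=\sum_{t=1}^T\E[f_t^*-f_t(y_t)],\qquad
\Gamma(\pi)=\frac1T\sum_{t=1}^T\E[f_t^*-f_t(\pi(X_t))].
\]
For $0<\beta\le1$ and $H>0$, call $\pi$ \emph{$(\beta,H)$-H\"older} if $\|\pi(x)-\pi(x')\|_\infty\le H\|x-x'\|_\infty^\beta$ for all $x,x'$.

\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{a:smooth}
Each $\nabla f_t$ is $L$-Lipschitz in the Euclidean norm.
\end{assumption}
\begin{assumption}[Strong concavity]\label{a:conc}
Each $f_t$ is $\mu$-strongly concave. We write $\kappa=L/\mu$.
\end{assumption}
\begin{assumption}[Finite second moment]\label{a:mom}
Each payoff distribution has second moment at most $1$.
\end{assumption}

The value $1$ only fixes the unit of payoff. It gives $|f_t|\le1$ and $\Gamma(\pi)\le2$. Comparing the centre of $\Y$ with two opposite corners gives $\mu d_y/8\le2$, so
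\begin{equation}\label{eq:Ld}
\mu d_y\le16,\qquad \kappa_0:=\max\{1,Ld_y/16\}\le\kappa .
\end{equation}
The next assumption is used only for the comparison with \eqref{eq:old}.

\begin{assumption}[H\"older payoffs]\label{a:holder}
$f_t=f(X_t,\cdot)$, where $|f(x,y)-f(x',y)|\le M\|x-x'\|_\infty^\alpha$ and $0<\alpha\le1$.
\end{assumption}

The model of \citet{li} consists of Assumptions~\ref{a:smooth}--\ref{a:holder} with twice differentiable payoffs, i.i.d.\ contexts and interior maximizers. They use the Euclidean norm on $\X$, which changes $M$ by at most $d_x^{\alpha/2}$. In that model the optimal policy satisfies $\mu\|y^*(x)-y^*(x')\|_2^2\le2M\|x-x'\|_\infty^\alpha$. It is thus a case of $\beta=\alpha/2$ and $\Gamma(\pi)=0$.

\section{Our Algorithm}\label{sec:alg}

Our first algorithm runs a stochastic approximation routine in each bin of a partition whose resolution is random. It is given $\mu,L,\beta,H$ and a tolerance $\gamma\in[0,2]$. Throughout, $\nu=\beta/d_x$.

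\textbf{Binning the context space.}
Starting from $\X$, halve all cells $2j$ times, cycling through the coordinates. This gives nested partitions $\B_j$, $j\ge0$, with $4^j$ bins of sup-norm diameter at most $2\cdot4^{-j/d_x}$. A \emph{level-$j$ policy} is constant on each bin of $\B_j$. Let $\Gamma_j$ be the infimum of $\Gamma$ over these policies. Learning at level $j$ will cost about
\[
\rho_j=2^jd_y/\sqrt T
\]
per epoch. Let $j_0$ be the least $j\ge0$ with $96^2H^24^{-2\nu j}\le\rho_j$. Let $J$ be the largest $j$ with $\rho_j\le\max\{\gamma,\rho_{j_0}\}$. Set
\[
q_j=\tfrac13\,2^{-(j-j_0)(2\nu+1/2)}\quad(j>j_0),\qquad q_{j_0}=1-\sum_{j_0<j\le J}q_j .
\]
Note that $\sum_{j>j_0}q_j\le\frac1{3(\sqrt2-1)}<1$.

\textbf{Stochastic Approximation.}
Algorithm~\ref{alg:one} perturbs all coordinates at once, as in \citet{spall}. Near a face of the cube the perturbation becomes asymmetric, so that it stays feasible and has mean zero. Steps are clipped to handle heavy tails, and a small pull towards the centre pays for the clipping. The equation defining $z_i$ has a unique solution, because its left side increases continuously from a negative value at $0$ to a value above $1$ at $1$.

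\begin{algorithm}[ht]
\caption{Stochastic approximation in one bin}\label{alg:one}
\begin{algorithmic}
\STATE Initialize $v=(1/2,\dots,1/2)$
\FOR{visits $n=1,2,\dots$}
\STATE $r\gets(L\sqrt{n+1})^{-1/2}$,\quad $c\gets\kappa/\sqrt{n+1}$,\quad $\vartheta\gets88c/(\mu n)$
\STATE For each $i$, let $z_i\in(0,1)$ solve $z_i+\vartheta\,\dfrac{z_i-1/2}{z_i(1-z_i)+r+r^2}=v_i$
\STATE $a_i\gets rz_i/(z_i+r)$,\quad $b_i\gets r(1-z_i)/(1-z_i+r)$
\STATE Draw independent $y_i\in\{z_i-a_i,\,z_i+b_i\}$ with mean $z_i$; play $y$ and observe $Z$
\STATE $v_i\gets z_i+\bar\delta_i$, where $\bar\delta_i$ is $\delta_i=4cZ(y_i-z_i)$ clipped to $\pm z_i(1-z_i)/2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Binning at a random resolution}\label{alg:rand}
\begin{algorithmic}
\STATE Draw one level $j\in\{j_0,\dots,J\}$ with probabilities $q_j$
\STATE In each epoch, use the copy of Algorithm~\ref{alg:one} for the bin of $\B_j$ that contains $X_t$
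\end{algorithmic}
\end{algorithm}

\section{Analysis of the Regret}

We begin with one bin. All proofs are in the Appendix.

\begin{proposition}\label{prop:one}
For any fixed sequence of payoffs satisfying Assumptions~\ref{a:smooth}--\ref{a:mom}, any $u\in\Y$ and any $N$, Algorithm~\ref{alg:one} satisfies
$\sum_{n=1}^N\E[f_n(u)-f_n(y_n)]\le55\kappa d_y\sqrt N$.
\end{proposition}

By Cauchy--Schwarz over the bins, running it on $\B_j$ gives
\begin{equation}\label{eq:level}
R(T)\le T\Gamma_j+55\kappa T\rho_j .
\end{equation}
To state the rate, define
\[
\epsilon=\max\Big\{\frac{d_y}{\sqrt T},\ H^{\frac{2d_x}{d_x+4\beta}}\Big(\frac{d_y^2}{T}\Big)^{\frac{2\beta}{d_x+4\beta}}\Big\},\qquad
\Psi_{\beta,H}(\gamma)=
\begin{cases}
\epsilon,&d_x<4\beta,\\
\epsilon\log(e+\gamma/\epsilon),&d_x=4\beta,\\
\epsilon\max\{1,\gamma/\epsilon\}^{\frac12-\frac{2\beta}{d_x}},&d_x>4\beta.
\end{cases}
\]

\begin{theorem}\label{thm:main}
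Under Assumptions~\ref{a:smooth}--\ref{a:mom}, for every $(\beta,H)$-H\"older policy $\pi$ with $\Gamma(\pi)\le\gamma$, Algorithm~\ref{alg:rand} satisfies
\[
R(T)\le T\,\Gamma(\pi)+C\kappa\,T\,\Psi_{\beta,H}(\gamma),
\]
where $C$ depends only on $\beta/d_x$.
\end{theorem}

\begin{corollary}\label{cor}
Under Assumptions~\ref{a:smooth}--\ref{a:holder}, Algorithm~\ref{alg:rand} with $\beta=\alpha/2$, $H=\sqrt M$ and $\gamma=0$ satisfies, for a universal constant $C$,
\[
R(T)\le C\kappa T\epsilon=C\kappa\max\Big\{d_y\sqrt T,\ M^{\frac{d_x}{d_x+2\alpha}}\,d_y^{\frac{2\alpha}{d_x+2\alpha}}\,T^{\frac{d_x+\alpha}{d_x+2\alpha}}\Big\}.
\]
\end{corollary}

As $d_x$ grows, this exponent of $d_y$ tends to $0$, whereas the one in \eqref{eq:old} tends to $\alpha/2$.

The main step in Theorem~\ref{thm:main} concerns the discretization error. A suboptimal policy has nonzero payoff gradients, so rounding it to a partition causes a first-order loss. For constant $\gamma$, the usual balance then gives the larger excess $T^{(d_x+\beta)/(d_x+2\beta)}$. Instead, we write $\pi$ as the mean of a random policy that is usually coarse and occasionally carries one amplified fine-scale increment. The first-order loss cancels. This is the debiasing device of \citet{rg}, applied to the comparator. One-sided envelopes keep the amplified policies inside $\Y$.

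\begin{theorem}\label{thm:lower}
Suppose $H^2\ge d_y/\sqrt T$ and $\epsilon\le1$. For every algorithm there are instances satisfying Assumptions~\ref{a:smooth}--\ref{a:mom}, with $\kappa=3$ and $|Z_t|=1$, as follows.
\begin{description}
\item[(1)] For each $\gamma\in[0,2]$, there is an instance and a $(\beta,H)$-H\"older policy $\pi$ with $\Gamma(\pi)\le\gamma$ and
\[
R(T)\ge T\,\Gamma(\pi)+\tfrac1{160}\,T\epsilon\max\{1,\gamma/\epsilon\}^{(1/2-2\beta/d_x)_+}.
\]
\item[(2)] If $\beta=\alpha/2$ and $H=\sqrt M$, there is an instance in the model of \citet{li} with $R(T)\ge T\epsilon/200$.
\end{description}
\end{theorem}

The two side conditions exclude only the ranges where the context-free term dominates or the upper bound is trivial.

\section{Extension to Adaptive Binning}\label{sec:adapt}

We now dispense with knowledge of $\mu,L,\beta,H$ and $\gamma$. In this section each $f_t$ is concave, $|Z_t|\le1$ and $T\ge4$. Put $\ell=10\log T$ and $\Lambda=\lfloor\log_4T\rfloor$.

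We use one published result, due to \citet{fokkema}. Consider a convex body in $\mathbb R^D$, a fixed sequence of $n$ convex losses with values in $[0,1]$, and bandit feedback with conditionally centred sub-Gaussian noise. Their algorithm has regret at most $D^{3.5}\sqrt n\,\mathrm{polylog}(n,D,1/\delta)$ against the best fixed point, with probability at least $1-\delta$.

Padding with constant losses and a union bound extend this guarantee to all prefixes, and doubling removes the horizon. After rescaling, we obtain a routine \textsf{BCO} and a number $A_0=d_y^{3.5}\,\mathrm{polylog}(T,d_y)\ge1$ with the following property in dimension at most $d_y+1$. On any fixed sequence of concave payoffs with observations in $[-1,1]$, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:bco}
\text{the regret over the first $m$ plays is at most $A_0\sqrt m$, for all $m\le T$.}
\end{equation}
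Set $A=C_1\ell A_0$ and $\Theta_k=C_2\ell^2A\,2^k\sqrt T$, where $C_1,C_2$ are sufficiently large universal constants.

\textbf{Adaptive binning of the context space.}
In stage $k$, a baseline learner on $\B_k$ proposes an arm $\bar y_t$, and cheap \emph{probes} try to beat it on finer bins. The partition is refined only after the probes have earned enough to pay for the next stage. Taking more risk only after banking gains is the phased aggression idea of \citet{evendar}. Here it is used both inside each probe and across stages.

For $1\le j\le\Lambda$, cut the successive visits to each bin of $\B_j$ into \emph{blocks} of $n_j=\lceil T/4^j\rceil$ visits, the last possibly shorter. There are at most $2\cdot4^j$ blocks at level $j$, and each has its own probe.

A probe has a size $n$ and an intensity $\lambda\in\{1,\frac12,\frac14,\dots\}$. If its initial intensity has $\lambda^2n<1$, it always plays $\bar y_t$. Otherwise it runs \textsf{BCO} on
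\[
\mathcal K=\{(\theta,z):0\le\theta\le1,\ z\in[0,\theta]^{d_y}\},
\]
where $(\theta,z)$ stands for the arm $(1-\theta)\bar y_t+z\in\Y$. The payoff is concave on $\mathcal K$. The point $(0,0)$ copies the baseline, and $(1,u)$ plays the fixed arm $u$. Each epoch handed to the probe is treated in one of three ways.
\begin{itemize}
\item With probability $\lambda^2/2$ it is a \emph{trial}: play the proposal of \textsf{BCO}, feed it $Z_t$, and add $Z_t$ to a score $\hat w$, initially $0$.
\item With probability $\lambda^2/2$ it is a \emph{control}: play $\bar y_t$ and subtract $Z_t$ from $\hat w$.
\item Otherwise, play $\bar y_t$.
\end{itemize}
When $\lambda<1$ and $\hat w\ge3A\lambda\sqrt n$, the probe doubles $\lambda$ and restarts both \textsf{BCO} and $\hat w$.

\begin{algorithm}[ht]
\caption{Parameter-free adaptive binning}\label{alg:adapt}
\begin{algorithmic}
\FOR{stages $k=0,1,\dots,\Lambda$, stopping after epoch $T$}
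\STATE Set $\hat W\gets0$. Give each bin of $\B_k$ a fresh copy of \textsf{BCO} on $\Y$
\STATE Give each block of each level $j>k$ a fresh probe of size $n_j$. Independently, its initial intensity is $1$ with probability $2^{k-j}$, and $2^{k-j}$ otherwise
\REPEAT
\STATE Observe $X_t$. Let $\bar y_t$ be the current proposal of the copy for its bin in $\B_k$
\STATE Draw a label $I_t$: $0$ with probability $\frac12$, and each of $1,\dots,\Lambda$ with probability $\frac1{2\Lambda}$
\STATE If $I_t\le k$, play $\bar y_t$. Otherwise hand the epoch to the probe of its level-$I_t$ block
\STATE If $I_t=0$, feed $Z_t$ to the baseline copy, which only then changes its proposal
\STATE $\hat W\gets\hat W-Z_t$ if $I_t=0$, and $\hat W\gets\hat W+Z_t$ otherwise
\UNTIL{$k<\Lambda$ and $\hat W\ge6\Theta_k$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Analysis of the regret.}
The two initial intensities serve different purposes. Gains spread over many blocks are collected by the random sample of probes that start at intensity $1$. Gains concentrated in a few blocks may miss this sample, but they are then large enough to raise the intensity of a weak probe. Together the probes collect about a fraction $2^{k-j}$ of the gain available at level $j$, at a cost of about $2^k\sqrt T$.

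\begin{theorem}\label{thm:adapt}
Suppose each $f_t$ is concave and $|Z_t|\le1$. There is $A_1=d_y^{3.5}\,\mathrm{polylog}(T,d_y)$ for which Algorithm~\ref{alg:adapt} satisfies the following.
\begin{description}
\item[(1)] For each $j\ge0$ and each level-$j$ policy $\phi$, with probability at least $1-1/T$,
\[
\sum_{t=1}^T\big(f_t(\phi(X_t))-f_t(y_t)\big)\le A_1\sqrt{4^jT}.
\]
\item[(2)] If Assumption~\ref{a:smooth} holds, then for all $\beta\in(0,1]$, all $H>0$ and all $(\beta,H)$-H\"older policies $\pi$,
\[
R(T)\le T\,\Gamma(\pi)+C\,(\kappa_0+A_1/d_y)\,T\,\Psi_{\beta,H}(\Gamma(\pi)),
\]
where $\kappa_0=\max\{1,Ld_y/16\}$ and $C$ depends only on $\beta/d_x$.
\end{description}
\end{theorem}

\begin{remark}
In the model of \citet{li} with bounded payoffs, Algorithm~\ref{alg:adapt} has regret $\tilde O(T^{(d_x+\alpha)/(d_x+2\alpha)})$ without knowing $\alpha$. If the optimal policy happens to be Lipschitz, the same run has regret $\tilde O(T^{(d_x+2)/(d_x+4)})$. Each bound survives replacing $f_t$ by arbitrary smooth concave payoffs in a number of epochs of the same order as the bound, because changing $m$ epochs adds at most $2m/T$ to $\Gamma(\pi)$.
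\end{remark}

\section{Conclusion and Future Work}

The regret bound for concave contextual bandits is one end of a family of optimal oracle inequalities, and a single algorithm attains the whole family up to logarithms in $T$. Several questions remain. Theorem~\ref{thm:main} has a logarithmic gap at $d_x=4\beta$, and we have not optimized its dependence on $\kappa$. We do not know whether adaptation is possible with the optimal power of $d_y$ and only a second moment. Finally, our oracle inequalities use that the arm set is a cube, that $\beta\le1$, and that nature does not react to past arms.

\section{Appendix}

We write $d=d_y$ and $\Psi=\Psi_{\beta,H}$.

\subsection{Proof of Proposition~\ref{prop:one}}

Let $\kl(u,z)=u\log\frac uz+(1-u)\log\frac{1-u}{1-z}$. In each coordinate we use the potential
\[
V_r(u,z)=\tfrac12(u-z)^2+(r+r^2)\kl(u,z).
\]

\begin{lemma}\label{lem:pot}
Let $r>0$, $u\in[0,1]$ and $z\in(0,1)$. Put $m=z(1-z)$, $h=1+(r+r^2)/m$ and $\chi=\frac uz+\frac{1-u}{1-z}\ge1$.
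\begin{description}
\item[(1)] $V_r(u,z)\le(u-z)^2+\frac32r^2\chi$.
\item[(2)] If $v=z+\vartheta\frac{z-1/2}{m+r+r^2}\in(0,1)$, then $V_r(u,z)\le V_r(u,v)-\vartheta(\chi/2-1)$.
\item[(3)] If $\bar\delta$ is $\delta$ clipped to $\pm m/2$, then $V_r(u,z+\bar\delta)\le V_r(u,z)+h(z-u)\delta+\frac52h\chi\delta^2$.
\end{description}
\end{lemma}

\begin{proof}
(1) By symmetry take $u\ge z$. Since $\log s\le(s-1)/\sqrt s$ for $s\ge1$, we have $\kl(u,z)\le u\log(u/z)\le(u-z)\sqrt\chi$. Hence $r\,\kl\le\frac12(u-z)^2+\frac12r^2\chi$ and $r^2\kl\le r^2\chi$.

(2) The function $V_r(u,\cdot)$ is convex, with derivative $h(z-u)$ at $z$. Moreover $h(z-u)(v-z)=\vartheta(z-u)(z-\frac12)/m=\vartheta(\chi/2-1)$.

(3) If $|\zeta-z|\le m/2$, then $\zeta\ge z/2$ and $1-\zeta\ge(1-z)/2$. The second derivative at $\zeta$ is therefore
\[
1+(r+r^2)\Big(\frac u{\zeta^2}+\frac{1-u}{(1-\zeta)^2}\Big)\le1+\frac{4(r+r^2)\chi}m\le4h\chi .
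\]
Taylor's formula bounds the increase of $V_r$ by $h(z-u)\bar\delta+2h\chi\delta^2$. Finally, $|\delta-\bar\delta|\le\delta^2/(2m)$ and $|z-u|/m=|\frac uz-\frac{1-u}{1-z}|\le\chi$.
\end{proof}

\textbf{Proof of Proposition~\ref{prop:one}.}
Fix visit $n$, condition on the past, and write $f=f_n$. The variance of $y_i$ is $a_ib_i=r^2/h_i$, and $a_i,b_i\le r$. Define
\[
g_i=\frac{\E[Z(y_i-z_i)]}{a_ib_i}=\E\,\frac{f(y_{-i},z_i+b_i)-f(y_{-i},z_i-a_i)}{a_i+b_i}.
\]
The last quotient averages $\partial_if$ over a segment of length at most $2r$ with endpoint $y$. So $|g_i-\E\,\partial_if(y)|\le Lr$. Also $\|\nabla f(y)-\nabla f(z)\|_2\le Lr\sqrt d$, and hence $\|g-\nabla f(z)\|_2^2\le4L^2r^2d=4\mu cd$. Strong concavity, smoothness and $\E y=z$ give
\begin{align}
f(u)-\E f(y)&\le\langle\nabla f(z),u-z\rangle-\tfrac\mu2\|u-z\|_2^2+\tfrac12Lr^2d\notag\\
&\le\langle g,u-z\rangle-\tfrac\mu4\|u-z\|_2^2+\tfrac92cd.\label{eq:step}
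\end{align}

Let $\eta=4cr^2=4/(\mu(n+1))$. Then $h_i\E\delta_i=\eta g_i$, and $h_i\E\delta_i^2\le16c^2r^2=4c\eta$ by Assumption~\ref{a:mom}. Write $v'$ for the updated $v$. Parts (3), (1) and (2) of Lemma~\ref{lem:pot} give, in this order,
\begin{align*}
\tfrac{\mu(n+1)}4\,\E V_r(u_i,v_i')&\le\tfrac{\mu(n+1)}4V_r(u_i,z_i)-g_i(u_i-z_i)+10c\chi_i,\\
\tfrac\mu4V_r(u_i,z_i)&\le\tfrac\mu4(u_i-z_i)^2+c\chi_i,\\
\tfrac{\mu n}4V_r(u_i,z_i)&\le\tfrac{\mu n}4V_r(u_i,v_i)-11c\chi_i+22c .
\end{align*}
When these are added, the terms in $\chi_i$ cancel. Let $\Phi_n=\frac{\mu n}4\sum_iV_r(u_i,v_i)\ge0$, with the values of $r$ and $v$ used at visit $n$. Since $r$ decreases with $n$ and $V_r$ increases with $r$, \eqref{eq:step} yields
\[
f(u)-\E f(y)\le\Phi_n-\E\Phi_{n+1}+26.5\,\kappa d/\sqrt{n+1}.
\]
By Lemma~\ref{lem:pot}(1) and \eqref{eq:Ld}, $\Phi_1\le\frac{\mu d}4(\frac14+\frac3L)\le2d$. Summing over $n\le N$ gives at most $2d+53\kappa d\sqrt N$. \qed

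\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

The condition defining $j_0$ is equivalent to $\rho_j^{1+4\nu}\ge96^2H^2(d^2/T)^{2\nu}$. Hence
\begin{equation}\label{eq:rho}
\epsilon\le\rho_{j_0}\le2\cdot96^2\,\epsilon .
\end{equation}

\begin{lemma}[Debiasing]\label{lem:debias}
Suppose Assumption~\ref{a:smooth} holds, $\rho_{j_0}\le2$, and $\pi$ is $(\beta,H)$-H\"older with $\Gamma(\pi)\le\gamma\le2$. Then, with $C$ depending only on $\nu$,
\[
\sum_{j=j_0}^Jq_j\Gamma_j\le\Gamma(\pi)+C\kappa_0\Psi(\gamma),\qquad
\sum_{j=j_0}^Jq_j\rho_j\le C\Psi(\gamma).
\]
\end{lemma}

\begin{proof}
Since $2^{J-j_0}\le\max\{1,\gamma/\epsilon\}$, \eqref{eq:rho} gives
\[
S:=\sum_{j=j_0+1}^{J+1}q_j\rho_j=\frac{\rho_{j_0}}3\sum_{l=1}^{J+1-j_0}2^{l(1/2-2\nu)}\le C\Psi(\gamma).
\]
This proves the second claim.

Define level-$j$ policies $\pi^j$, $j\ge j_0$, separately on each $B\in\B_{j_0}$ and in each coordinate $i$. If $\inf_B\pi_i\le\frac12$, let $\pi_i^j(x)$ be the infimum of $\pi_i$ over the level-$j$ bin of $x$. Otherwise let it be the supremum.

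Fix an integer $m\in[j_0,J]$. Put $\Delta_j=\pi^j-\pi^{j-1}$ for $j_0<j\le m$, and $\Delta_{m+1}=\pi-\pi^m$. Each $\Delta_j$ is bounded by the oscillation of $\pi$ on bins of level $j-1$, so $\|\Delta_j\|_\infty\le8H4^{-\nu j}$. By the choice of $j_0$, and because $\rho_{J+1}\le4$,
\[
\|\Delta_j\|_\infty/q_j\le\tfrac14\sqrt{\rho_j}\le\tfrac12 .
\]
Where we used infima, $\pi_i^{j_0}\le\frac12$ and all increments are nonnegative. Where we used suprema, $\pi_i^{j_0}>\frac12$ and all increments are nonpositive. Thus $\pi^{j_0}+\Delta_j/q_j$ takes values in $\Y$. For $j\le m$ it is a level-$j$ policy.

Let $\tilde\pi$ equal $\pi^{j_0}+\Delta_j/q_j$ with probability $q_j$ for $j_0<j\le m+1$, and equal $\pi^{j_0}$ otherwise. For every $x$ we have $\E\tilde\pi(x)=\pi(x)$, and so
\[
\E\|\tilde\pi(x)-\pi(x)\|_2^2\le\E\|\tilde\pi(x)-\pi^{j_0}(x)\|_2^2\le\frac d{16}\sum_{j=j_0+1}^{m+1}q_j\rho_j .
\]
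Expand $f_t$ around $\pi(X_t)$. The linear term has mean zero, so $\E\Gamma(\tilde\pi)$ exceeds $\Gamma(\pi)$ by at most $L/2$ times this bound. Dropping the nonnegative loss of the outcome $j=m+1$ gives
\begin{equation}\label{eq:mix}
\Big(1-\sum_{j=j_0+1}^{m+1}q_j\Big)\Gamma_{j_0}+\sum_{j=j_0+1}^{m}q_j\Gamma_j\le\Gamma(\pi)+\frac{\kappa_0}2\sum_{j=j_0+1}^{m+1}q_j\rho_j .
\end{equation}
Take $m=j_0$. Since $q_{j_0+1}\le\frac14$ and $\gamma\le\rho_{J+1}$, we get $\Gamma_{j_0}\le\frac43(\gamma+\kappa_0\rho_{j_0}/4)\le2\kappa_0\rho_{J+1}$. Now take $m=J$ and add $q_{J+1}\Gamma_{j_0}\le2\kappa_0S$ to \eqref{eq:mix}. This proves the first claim.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:main}.}
If $\rho_{j_0}>2$, the bound follows from $R(T)\le2T$ and \eqref{eq:rho}. Otherwise, average \eqref{eq:level} with the weights $q_j$ and apply Lemma~\ref{lem:debias}. \qed

\textbf{Proof of Corollary~\ref{cor}.}
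Here $J=j_0$. In each bin of $\B_{j_0}$, take the optimal arm of one point of the bin. By Assumption~\ref{a:holder}, this policy shows that $\Gamma_{j_0}\le4M4^{-\alpha j_0/d_x}=4H^24^{-2\nu j_0}\le\rho_{j_0}$. Apply \eqref{eq:level} and \eqref{eq:rho}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use an Assouad-type family with bounded perturbations, in the spirit of \citet{shamir}. For $\eta\in[\epsilon,2]$ set
\[
\delta=\sqrt\eta/4,\qquad m=d^2/\delta^4\ge64,\qquad K=\big\lceil(T\eta^2/d^2)^{1/d_x}\big\rceil .
\]
Then $T/K^{d_x}\le m/256$. The hypothesis on $H$ gives $(T\epsilon^2/d^2)^{2\nu}=H^2/\epsilon$. As $T\eta^2/d^2\ge1$, it follows that
\begin{equation}\label{eq:K}
K^\beta\le2H\epsilon^{-1/2}(\eta/\epsilon)^{2\nu}.
\end{equation}
Divide $\X$ into $K^{d_x}$ equal cubes $B$ with centres $x_B$. Draw independent uniform signs $\omega_{B,i}$. For $x\in B$ put $\psi_i(x)=\omega_{B,i}(1-2K\|x-x_B\|_\infty)$. Each $\psi_i$ is $2K$-Lipschitz and bounded by $1$, so $|\psi_i(x)-\psi_i(x')|\le2(K\|x-x'\|_\infty)^s$ for all $s\in(0,1]$. With $u_i=y_i-\frac12$, let
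\[
f(x,y)=\frac1d\sum_{i=1}^d\Big(-\frac{u_i^2}2+\frac{\delta^2}2\psi_i(x)\sin\frac{u_i}\delta\Big).
\]
Let $Z_t\in\{-1,1\}$ have mean $f(X_t,y_t)$. We have $|f|\le\frac14$, and the Hessian in $y$ lies between $-\frac3{2d}I$ and $-\frac1{2d}I$. The maximum over $y$ is at most $\delta^2/8$ and is attained where all $|u_i|\le\delta/2$.

\begin{lemma}\label{lem:nogain}
Fix contexts that are all centres. If $B$ is visited $n\le m$ times, then the expected total payoff of any algorithm in $B$, averaged over $\omega$, is at most $0$.
\end{lemma}

\begin{proof}
Fix $i$ and all signs except $\omega_{B,i}$. Let $P_\pm$ be the two laws of the sequence of arms and payoffs, with densities $p_\pm$. Let $\E$ refer to their equal mixture, and put $Q=\E\sum_{t:X_t\in B}u_{t,i}^2$.

The two payoff means agree outside $B$ and differ by at most $\delta|u_{t,i}|/d$ inside it. For $\pm1$ variables with means in $[-\frac14,\frac14]$, the divergence is at most twice the squared difference of the means. The chain rule gives $\mathrm{KL}(P_+,P_-)+\mathrm{KL}(P_-,P_+)\le4\delta^2Q/d^2$.

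Let $\bar\omega$ be the posterior mean of $\omega_{B,i}$. Since $(p-q)\log(p/q)\ge2(p-q)^2/(p+q)$,
\[
\E\bar\omega^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\frac{\delta^2Q}{d^2}.
\]
By Cauchy--Schwarz, coordinate $i$ contributes to the expected payoff at most
\[
\frac1d\Big(-\frac Q2+\frac\delta2\sqrt{\E\bar\omega^2}\sqrt{nQ}\Big)\le\frac Q{2d}\Big(\frac{\delta^2\sqrt n}d-1\Big)\le0.\qedhere
\]
\end{proof}

\textbf{Proof of Theorem~\ref{thm:lower}.}
(1) Let the contexts cycle through the centres. Each cube is visited at most $\lceil m/256\rceil\le m$ times, so for some $\omega$ the algorithm's expected payoff is at most $0$. Put
\[
a=\tfrac\delta2(\epsilon/\eta)^{1/2+2\nu},\qquad\pi_i(x)=\tfrac12+a\psi_i(x).
\]
By \eqref{eq:K}, $2aK^\beta\le H$, so $\pi$ is $(\beta,H)$-H\"older. Since $a\le\delta/2$, its payoff at every centre is
\[
-\frac{a^2}2+\frac{\delta^2}2\sin\frac a\delta\ge\frac{a\delta}5=\frac{\epsilon}{160}\Big(\frac\eta\epsilon\Big)^{1/2-2\nu}.
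\]
In particular $\Gamma(\pi)\le\delta^2/8\le\eta$. If $\gamma\ge\epsilon$ and $\nu<\frac14$, take $\eta=\gamma$ to conclude. Otherwise take $\eta=\epsilon$, so that $a=\delta/2$, and replace $a$ by the maximizer $a^*\in(0,\delta/2]$ of the left side. The policy remains H\"older, has $\Gamma(\pi)=0$, and earns at least $\delta^2/10=\epsilon/160$ per epoch.

(2) Take $\eta=\epsilon$, with contexts i.i.d.\ uniform on the centres. By \eqref{eq:K}, $f$ is $\alpha$-H\"older in $x$ with constant $\delta^2K^{2\beta}\le M$. By Markov's inequality, a given epoch lies in a cube with more than $m$ visits with probability at most $m/(256(m-1))\le1/250$. Lemma~\ref{lem:nogain} then bounds the algorithm's expected payoff, averaged over $\omega$, by $T\delta^2/2000$. For some $\omega$, therefore, $R(T)\ge T\delta^2(\frac1{10}-\frac1{2000})\ge T\epsilon/200$. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}

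Condition on nature's draw, and let $C$ denote universal constants. Besides the Azuma and Freedman inequalities, we use two Chernoff bounds. If $Y$ is a sum of independent variables in $[0,b]$, then each of
\begin{equation}\label{eq:chern}
Y\le2\E Y+b\ell,\qquad Y\ge\tfrac12\E Y-b\ell
\end{equation}
fails with probability at most $e^{-\ell}$.

Every estimate below fails with conditional probability at most $2e^{-\ell}=2T^{-10}$. We use at most ten for each combination of stage, level, block or bin, intensity and epoch. Each of these indices takes at most $T$ values, so all estimates hold together with probability at least $1-20T^{-5}\ge1-1/T$. We call this the good event.

\begin{lemma}[One probe]\label{lem:probe}
Fix at most $n$ epochs, their baseline arms $\bar y_t$, and $u\in\Y$. Run a probe of size $n$ and initial intensity $\lambda_0$ on them. Let $w$ and $g$ be the running sums over these epochs of $f_t(y_t)-f_t(\bar y_t)$ and $f_t(u)-f_t(\bar y_t)$, and put $a=A\sqrt n$. On the good event, at all times,
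\[
w\ge-\lambda_0a\qquad\text{and}\qquad w\ge g/2-13a/\lambda_0 .
\]
If $\lambda_0=1$, then $w\ge g_+/2-a$.
\end{lemma}

\begin{proof}
If $\lambda_0^2n<1$, then $w=0$ and $g/2\le n\le\sqrt n/\lambda_0$. So assume $\lambda_0^2n\ge1$.

Consider the period with intensity $\lambda$, and let $w_\lambda,g_\lambda$ be the sums from its start. Condition on the history at that start and imagine that the period never ends. The real period is a prefix of this run. We claim that at all times
\begin{equation}\label{eq:rung}
|\hat w-w_\lambda|\le\lambda a,\qquad w_\lambda\ge-\lambda a,\qquad w_\lambda\ge\tfrac{\lambda^2}2g_\lambda-\lambda a .
\end{equation}
Let $g'$ be the part of $g_\lambda$ that comes from trials. Both $\hat w-w_\lambda$ and $g'-\frac{\lambda^2}2g_\lambda$ are martingales with increments bounded by $3$ and total conditional variance at most $9\lambda^2n$. Since $\lambda^2n\ge1$, Freedman's inequality bounds both by $C\ell\lambda\sqrt n$ in absolute value. By \eqref{eq:chern} there are at most $2\ell\lambda^2n$ trials. Given the set of trials, \textsf{BCO} faces a fixed sequence. Applying \eqref{eq:bco} with the comparators $(0,0)$ and $(1,u)$ gives $w_\lambda\ge\max\{0,g'\}-A_0\lambda\sqrt{2\ell n}$. This proves \eqref{eq:rung} when $C_1$ is large. The case $\lambda_0=1$ follows at once.

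A completed period has $w_\lambda\ge2\lambda a$, which covers the largest possible loss in the next one. Hence $w\ge-\lambda_0a$.

In a period with $\lambda<1$ we always have $\hat w\le3\lambda a+1\le4\lambda a$. By \eqref{eq:rung}, $w_\lambda\le5\lambda a$ and so $g_\lambda\le12a/\lambda$. These periods contribute at most $24a/\lambda_0$ to $g$ in total. If intensity $1$ has not been reached, then $w\ge-a\ge g/2-13a/\lambda_0$. If it has, the earlier periods have nonnegative gains, and $w\ge g_1/2-a\ge g/2-13a/\lambda_0$.
\end{proof}

Fix $j\le\Lambda$ and a level-$j$ policy $\phi$. Within a stage, let $W$ and $G$ be the running sums of $f_t(y_t)-f_t(\bar y_t)$ and $f_t(\phi(X_t))-f_t(\bar y_t)$. The regret of the stage against $\phi$ is $G-W$.

\begin{lemma}[One stage]\label{lem:stage}
On the good event, at all times in stage $k$:
\begin{description}
\item[(1)] $|\hat W-W|\le\Theta_k$;
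\item[(2)] $G\le\Theta_k$ if $k\ge j$;
\item[(3)] $W\ge-\Theta_k$;
\item[(4)] $W\ge2^{k-j}G/(8\Lambda)-\Theta_k$ if $k<j$.
\end{description}
\end{lemma}

\begin{proof}
Condition on the history at the start of the stage, and imagine that the stage runs until epoch $T$. The arm $\bar y_t$ is determined before $I_t$ is drawn. So $\hat W-W$ is a martingale with increments bounded by $3$, and Azuma's inequality gives (1). In the same way, if $G^{(i)}$ is the part of $G$ from epochs with label $i$, then
\begin{equation}\label{eq:label}
|G^{(i)}-\mathbb P(I_t=i)\,G|\le C\sqrt{T\ell}.
\end{equation}

Given the labels, each baseline copy faces a fixed sequence. If $k\ge j$, then $\phi$ is constant on the bins of $\B_k$. By \eqref{eq:bco} and Cauchy--Schwarz, $G^{(0)}\le A_02^k\sqrt T$. With \eqref{eq:label} this gives (2).

The baseline arms depend only on the labels, the baseline's own randomness, and the payoffs in epochs with label $0$. Condition on all of these. The probes' initial intensities, coins and payoff noise remain independent, so Lemma~\ref{lem:probe} applies to each probe.

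Consider a level $i>k$. Put $s=2^{k-i}$ and $a=A\sqrt{n_i}\le2^{-i}A\sqrt{2T}$. Then
\begin{equation}\label{eq:size}
\max\{a,\ a/s,\ as4^i\}\le2^kA\sqrt{2T}.
\end{equation}
Let $\xi_E$ indicate that the probe of block $E$ starts at intensity $1$, and let $w_E$ be its gain. Let $W^{(i)}=\sum_Ew_E$. There are at most $2\cdot4^i$ blocks, so Lemma~\ref{lem:probe}, \eqref{eq:chern} and \eqref{eq:size} give
\begin{equation}\label{eq:cost}
-W^{(i)}\le a\sum_E(\xi_E+s)\le a(6s4^i+\ell)\le C\ell A2^k\sqrt T .
\end{equation}
Since $W=\sum_{i>k}W^{(i)}$ and $\Lambda\le\ell$, this proves (3).

For (4), take $i=j$. The policy $\phi$ is constant on each block $E$, and we use its value as $u$ in Lemma~\ref{lem:probe}. Fix a time. Under our conditioning the numbers $g_E$ are deterministic, and they sum to $G^{(j)}$. Call $E$ \emph{large} if $g_E\ge52a/s$, and \emph{small} otherwise.

For a large block, either initial intensity gives $w_E\ge g_E/2-13a/s\ge sg_E/4$. For a small block, $w_E\ge\xi_E(g_E)_+/2-(\xi_E+s)a$. By \eqref{eq:chern},
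\[
\sum_{E\text{ small}}\xi_E(g_E)_+\ge\frac s2\sum_{E\text{ small}}(g_E)_+-\frac{52a\ell}s .
\]
Adding over the blocks and using \eqref{eq:size} and \eqref{eq:cost}, we obtain $W^{(j)}\ge\frac s4G^{(j)}-C\ell A2^k\sqrt T$. Combine this with \eqref{eq:label}, and with \eqref{eq:cost} for the other levels. This gives (4) when $C_2$ is large.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:adapt}.}
(1) Take $A_1=75\Lambda^2\Theta_0/\sqrt T$. For $j>\Lambda$ the claimed bound exceeds $2T$, so let $j\le\Lambda$. We work on the good event and use Lemma~\ref{lem:stage}.

In a stage $k<j$, the stopping rule gives $\hat W\le6\Theta_k+1$, so $W\le8\Theta_k$. Part (4) then gives $G\le72\Lambda2^{j-k}\Theta_k=72\Lambda\Theta_j$. By part (3), the stage has regret at most $73\Lambda\Theta_j$. There are at most $\Lambda$ such stages.

A stage $k\ge j$ has regret at most $2\Theta_k$, by parts (2) and (3). If it is completed, then $W\ge5\Theta_k$, and its regret is at most $-4\Theta_k=-2\Theta_{k+1}$. A completed stage therefore pays for the next one, and all stages $k\ge j$ together contribute at most $2\Theta_j$.

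The total is at most $75\Lambda^2\Theta_j=A_12^j\sqrt T$.

(2) Part (1) gives $R(T)\le T\Gamma_j+(A_1/d)T\rho_j+2$ for every $j\ge0$. Given $\pi$, define $j_0$, $J$ and $q_j$ as in Section~\ref{sec:alg} with $\gamma=\Gamma(\pi)$. These quantities enter only the analysis. If $\rho_{j_0}>2$, use $R(T)\le2T$ and \eqref{eq:rho}. Otherwise, average the bounds with the weights $q_j$ and apply Lemma~\ref{lem:debias}. The additive $2$ is absorbed because $T\epsilon\ge1$. \qed

\end{document}
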